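# The Price of Evading Knockoff-Based Training Data Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Knockoff-based detectors identify the training data of a language model by comparing each of $n$ texts with $m$ paraphrases. Their false discovery rate (FDR) guarantees require a paraphraser that preserves the distribution of text. A trainer can therefore rewrite its corpus with the same paraphraser at no statistical cost. We determine how many calls per text are necessary and sufficient, in the worst case, to evade every filter that controls the FDR at level $q$. The answer depends on the entropy $H$ of a text's wording, and mixing times play no role. With one knockoff draw, the threshold for reliably detecting a fraction $\beta$ of the training texts is $H/(\beta(1-q)\log(1/q))$. This constant is exact when $1/q$ is an integer and $\beta<1/(1+q)$. With $m\ge2$ draws and $H\gtrsim\log n$, the threshold has order $Hn\min\{m^{2/3},n\}$. A second draw thus multiplies the price of evasion by the number of audited texts.

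## 1 Introduction

A copyright holder who claims that a large language model (LLM) was trained on certain texts needs most of those claims to be correct. Hu et al. (2025) address this with the Knockoff Inference-based Training data Detector (KTD). It paraphrases each candidate $m$ times, compares the model's scores on the original and the paraphrases, and applies a knockoff threshold.

Their analysis takes the training pipeline as given. However, the paraphraser is public, and its defining property also helps the trainer: an exact knockoff has the same distribution as the text it replaces. A trainer can *launder* the corpus by repeated paraphrasing without changing the distribution of the resulting model. We ask: **how many times must the trainer call the auditor's own paraphraser, and how much can the auditor raise this price by drawing more knockoffs?**

Running the paraphraser until it mixes would suffice, but mixing can be arbitrarily slow. We show that it is unnecessary. A knockoff comparison measures the *rate* at which laundering destroys information about the original. After $T$ rounds this rate is at most $H/T$, however much information remains.

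Our contributions are the following.

1. For one draw, we find the sharp laundering threshold, including its constant (Theorem 1).
2. For any number of draws, we show that $O(Hn\min\{m^{2/3},n\})$ rounds reduce every valid filter to nearly trivial power. This holds for every training algorithm and every white-box score (Theorem 2).
3. We prove a matching lower bound for every $m\ge2$ (Theorem 3). Both lower bounds hold against adaptive laundering rules.

## 2 Related Work

### 2.1 Paraphrasing and Evasion

Ertan et al. (2026) and Li et al. (2026) show experimentally that training on rewritten texts weakens membership inference. Sadasivan et al. (2023) use recursive paraphrasing against detectors of generated text. The closest theoretical result we know is that of Zhang et al. (2024), who remove watermarks by a quality-preserving random walk under a mixing assumption. None of these works determines the cost of evading an FDR-controlling auditor. Table 1 summarizes that cost.

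**Table 1: Worst-case number of paraphraser calls per text.** The last three entries are orders of magnitude.

| Knockoff draws | $m=1$ | $m=2$ | $2\le m\le n^{3/2}$ | $m\ge n^{3/2}$ |
|---|---|---|---|---|
| Price of evasion | $\dfrac{H}{\beta(1-q)\log(1/q)}$ | $Hn$ | $Hnm^{2/3}$ | $Hn^2$ |

### 2.2 Knockoffs and Random Walks

Knockoffs are due to Barber & Candès (2015) and Candès et al. (2018). Ren & Barber (2024) aggregate repeated draws with FDR control. Barber & Ramdas (2026) study tests whose copies are pairwise but not jointly exchangeable with the data.

Several of our tools are borrowed.

- The entropy identity in Lemma 1 is classical, and Ledrappier (1992) uses it for Poissonized random walks.
- Gouëzel et al. (2015) prove sharp entropy inequalities for which trees are extremal. These motivate the example for Theorem 1.
- The reflected density ratio in that theorem's proof appears in work on local FDR under a symmetric null (Xiang et al., 2026).
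- Roquain & Verzelen (2022) also limit FDR procedures by explaining one data law in two ways.
- We hide a graph behind random names as in Childs et al. (2003).

## 3 Background

**Notation.** Logarithms are natural, $[n]=\{1,\dots,n\}$, and $a\vee b=\max(a,b)$. For a measure $P$ on pairs, $P^*(x,x')=P(x',x)$.

**Problem Definition.** An *instance* consists of the following.

- Independent texts $X_j\sim\pi_j$, $j\in[n]$, each with full support on a finite set.
- Paraphrasing kernels with $\pi_j(x)K_j(x,x')=\pi_j(x')K_j(x',x)$. For independent texts, this reversibility is exactly the swap property in Definition 1 of Hu et al. (2025).
- A set $\mathcal D\subset[n]$ of training samples, or *members*, and a model $\theta$ that is a randomized function of $(X_j)_{j\in\mathcal D}$.
- Score functions $s_j(\theta,x)$.

The auditor draws $\tilde X_j^{(1)},\dots,\tilde X_j^{(m)}$ independently from $K_j(X_j,\cdot)$ and records the *block* of scores $(Z_j,\tilde Z_j^{(1)},\dots,\tilde Z_j^{(m)})$. Scores lie in an arbitrary fixed measurable space containing $\mathbb R$. A score may be KTD's negative gradient norm, or even the whole pair $(\theta,x)$.

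A *filter* is a possibly randomized map from the $n$ blocks to a set $\hat{\mathcal S}\subset[n]$. Put

$$\mathrm{FDR}=\mathbb E\frac{|\hat{\mathcal S}\setminus\mathcal D|}{|\hat{\mathcal S}|\vee1},\qquad \mathrm{TPP}=\frac{|\hat{\mathcal S}\cap\mathcal D|}{|\mathcal D|\vee1},\qquad \mathrm{Power}=\mathbb E\,\mathrm{TPP}.$$

Fix $q\in(0,1)$. A filter is *valid* if $\mathrm{FDR}\le q$ on every instance. Selecting everything with probability $q$ is valid, so power $q$ is trivial.

For real scores and $m=1$, the *knockoff+ filter* sets $W_j=Z_j-\tilde Z_j^{(1)}$. It selects $\{j:W_j\ge t\}$ for the smallest nonzero $t\in\{|W_j|\}$ such that $1+\#\{W_j\le-t\}\le q\,\#\{W_j\ge t\}$, and selects nothing if there is no such $t$. It is valid (Barber & Candès, 2015).

**Remark 1.** KTD's own threshold is not valid for $m\ge2$, because Lemma 1 of Hu et al. (2025) fails. Suppose there are no members and all scores are independent Bernoulli$(p)$. Then $W_j^{\rm KTD}$ equals $1$ with probability $p(1-p)^m$ and $-1$ with probability $p^m(1-p)$. For small $p$, the FDR tends to one as $n\to\infty$. Our results cover every valid replacement for that threshold.

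**Wording Entropy.** The communicating class of a text under $K_j$ plays the role of its meaning. An instance has *wording entropy at most* $H$, where $H>0$, if the Shannon entropy of each $X_j$ given its class is at most $H$. In particular, the number of tokens times the logarithm of the vocabulary size is such a bound for texts of fixed length.

## 4 Methodology

We first describe the trainer's procedure and two lemmas that limit the auditor. We then state the thresholds. All proofs of the lemmas and theorems are in the appendix.

### 4.1 Laundering with the Auditor's Paraphraser

**Definition 1.** A *laundering rule with budget $T$* processes each member independently, using at most $T$ calls to the paraphraser. Each call is made on the original or on an earlier output, and may be chosen adaptively. The rule returns one of the texts it has seen, denoted $Y_j$, and has no other access to $(\pi_j,K_j)$. The model is a randomized function of $(Y_j)_{j\in\mathcal D}$.

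Our upper bounds use *Poisson laundering*, which paraphrases a text $\mathrm{Poisson}(T)$ times in succession. For $\epsilon\in(0,1)$, capping this number at $(1+\epsilon)T$ changes all probabilities by at most $ne^{-\epsilon^2T/3}$.

**Proposition 1.** *Poisson laundering leaves the distribution of the trained model unchanged, for every training algorithm.*

Indeed, the $Y_j$ are independent, and stationarity gives $Y_j\sim\pi_j$.

For a member $j$, let $P_j$ be the conditional law of $(X_j,\tilde X_j^{(1)})$ given $Y_j$. Its asymmetry is $\Delta_j=\mathrm{KL}(P_j\|P_j^*)$.

**Lemma 1.** *Under Poisson laundering, $\mathbb E\Delta_j\le H/T$.*

To use this bound, we explain the auditor's observations by another instance in which many members are non-members. Call a finite mixture of laws $\delta_z\otimes\mu^{\otimes m}$, with $\mu$ finitely supported, a *star law*. Call it *balanced* if its first two coordinates are exchangeable. Applying a score function to every coordinate preserves both properties.

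**Lemma 2.** *Consider $n$ independent pairs, each consisting of a block and a label in $\{0,1\}$. Suppose each block has a star law given its label, and that this law is balanced for label $0$. Suppose all labels outside a fixed set $\mathcal D$ are $0$. Then every valid filter satisfies*

$$\mathbb E\frac{\#\{j\in\hat{\mathcal S}\cap\mathcal D:\ j\text{ has label }0\}}{|\hat{\mathcal S}\cap\mathcal D|\vee1}\le q .$$

### 4.2 The Sharp Threshold for One Draw

Let $\gamma(r)=(1-r)\log(1/r)$.

**Theorem 1.** *Let $m=1$.*

*(a) Under Poisson laundering, on every instance with wording entropy at most $H$, every valid filter has $\mathrm{Power}\le q+\sqrt{H/(2T)}$. Moreover, if $\beta\in(0,1]$, $p\in(q,1)$ and $\epsilon=\beta\gamma(p)-H/T>0$, then*

$$\mathbb P(\mathrm{TPP}\ge\beta)\le\frac qp+\exp\left(-\frac{2|\mathcal D|\epsilon^2}{(1+\log(1/p))^2}\right).$$

*(b) Fix $q=1/k$ with $k\ge2$ an integer, $0<\beta<1/(1+q)$ and $\epsilon\in(0,1)$. For all sufficiently large $n$ and $H$, and every laundering rule with budget*

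$$T\le(1-\epsilon)\frac{H}{\beta\gamma(q)},$$

*there is an instance with wording entropy at most $H$ on which knockoff+ has $\mathbb P(\mathrm{TPP}\ge\beta)\ge1-\epsilon$.*

Thus, when $T$ exceeds $H/(\beta\gamma(q))$ by a fixed factor, the probability of finding a fraction $\beta$ stays bounded away from one as $|\mathcal D|\to\infty$. Below that threshold it can tend to one. For $q=0.1$ and $\beta=1/2$, the threshold is about $0.97H$.

### 4.3 The Optimal Order for Multiple Draws

**Theorem 2.** *Under Poisson laundering, for every $m\ge1$ and every instance with wording entropy at most $H$, every valid filter satisfies*

$$\mathrm{Power}\le q+\min\left\{3\left(\frac{Hnm^{2/3}}{T}\right)^{1/4},\ \left(\frac{Hn^2}{2T}\right)^{1/2}\right\}.$$

**Theorem 3.** *For all $q,\epsilon\in(0,1)$ there are $c,C>0$ such that, whenever $m\ge2$, $n\ge C$ and $H\ge C\log n$, some valid filter has the following property. For every laundering rule with budget*

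$$T\le c\,Hn\min\{m^{2/3},n\},$$

*there is an instance with wording entropy at most $H$ on which $\mathbb P(\mathrm{TPP}=1)\ge1-\epsilon$.*

**Remark 2.** Two draws give an unbiased estimate of a *squared* conditional mean. Squares cannot cancel, so the auditor can verify that almost every text has a prescribed drift under paraphrasing. Reversibility forbids this drift for non-members. With one draw, deviations of members and non-members can cancel.

**Remark 3.** The exponent $2/3$ comes from two ways of explaining a transition with relative imbalance $u$, which contributes about $u^2$ to $\Delta_j$. Adding rare non-members that supply the missing reverse transitions costs $|u|$ in total variation. Tilting members and non-members in opposite directions costs $m^2u^4$ in $\chi^2$-divergence. These costs meet at $|u|=m^{-2/3}$.

## 5 Conclusion

An exact knockoff generator gives the trainer a statistically free way to evade knockoff detection, at a computational price governed by entropy. Repeated draws, the distinctive feature of KTD, raise the worst-case price from order $H$ to order $Hn\min\{m^{2/3},n\}$. Draws beyond $n^{3/2}$ do not change its order.

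## 6 Limitations

We assume independent texts and exact knockoffs, and report no experiments. The lower bounds use constructed paraphrasers, tailored scores and a model that memorizes its laundered data. They do not predict the cost for a particular LLM.

The upper bounds concern KTD's sampling scheme and filters valid for all reversible paraphrasers. They do not cover auditors who have certified non-members, paraphrase their own paraphrases, or assume more about the kernel, as Barber & Ramdas (2026) do. We have not shown that the constant in Theorem 1(a) is sharp outside the range of part (b).

## A Appendix

### A.1 The Proof of Lemma 1

Drop the index $j$. Let $Y_t$ be the chain with generator $K-I$ started at $X$, and put $f_t^y(x)=e^{t(K-I)}(x,y)/\pi(y)$. For $t>0$ this function is positive exactly on the class of $y$. Given $Y_t=y$, the pair $(X,\tilde X)$ has law $\pi(x)f_t^y(x)K(x,x')$.

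The mutual information of $X$ and $Y_t$ is $\mathcal I(t)=\sum_{x,y}\pi(x)\pi(y)f_t^y(x)\log f_t^y(x)$. Since $\partial_tf_t^y=(K-I)f_t^y$, reversibility gives

$$-\mathcal I'(t)=\frac12\sum_{y,x,x'}\pi(y)\pi(x)K(x,x')\big(f_t^y(x)-f_t^y(x')\big)\log\frac{f_t^y(x)}{f_t^y(x')}=\mathbb E\Delta(t).$$

The last quantity is the divergence between the laws of $(X,\tilde X,Y_t)$ and $(\tilde X,X,Y_t)$. By data processing it is nonincreasing in $t$. Hence $T\,\mathbb E\Delta(T)\le\mathcal I(0)-\mathcal I(T)$.

Now $\mathcal I(0)$ is the entropy of $X$. Also $\mathcal I(T)$ is at least the entropy of the class of $X$, which $Y_T$ determines. The difference is at most $H$. ∎

We record a consequence. For $P=P_j$, put $\bar P=(P+P^*)/2$ and $u_0=(P^*-P)/(P^*+P)$, with $0/0=0$. Then

$$\Delta_j=2\sum\bar P\,|u_0|\operatorname{artanh}|u_0|\ge2\sum\bar Pu_0^2,\qquad \sum(P^*-P)_+=\sum\bar P|u_0|\le\sqrt{\Delta_j/2}.\tag{1}$$

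### A.2 The Proof of Lemma 2

Condition on all labels and on the mixture components of the blocks with label $1$. We construct an instance that has these block laws and whose members are the indices with label $1$.

For a member with law $\delta_z\otimes\mu^{\otimes m}$, let a text be a uniform bit together with an independent draw from $\mu$. The paraphraser flips the bit and redraws the second coordinate, which is reversible. The model stores the original bit. A text scores $z$ if its bit agrees with the stored one, and otherwise its score is its second coordinate.

For a non-member with law $\sum_a\lambda_a\delta_{z_a}\otimes\mu_a^{\otimes m}$, let $Q$ be the symmetric law of the first two coordinates. Take the indices $a$ as texts, with probabilities $\lambda_a$ and scores $z_a$. Put

$$K(a,b)=\frac{\mu_a(z_b)\,\lambda_b\,\mu_b(z_a)}{Q(z_a,z_b)},$$

with $0/0=0$. Then $\lambda_aK(a,b)$ is symmetric. Since $Q$ is symmetric, $\sum_{b:z_b=z}K(a,b)=\mu_a(z)$. So $K$ is a reversible kernel that produces the required block.

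By validity, the expected proportion of label $0$ in $\hat{\mathcal S}$ is at most $q$. Removing the selections outside $\mathcal D$, all of which have label $0$, cannot increase this proportion. ∎

### A.3 The Proof of Theorem 1(a)

Condition on $\theta$ and the laundered texts. The blocks are independent, and those of non-members are balanced. Give non-members label $0$. Independently give each member $j$ label $0$ with probability

$$r_j=\min\{1,(P_j^*/P_j)(X_j,\tilde X_j^{(1)})\}.$$

The part of $P_j$ with label $0$ is $\min(P_j,P_j^*)$, which is symmetric. For $m=1$, every finitely supported law is a star law. Lemma 2 therefore gives $\mathbb E\bar r\le q$, where $\bar r$ is the average of $r_j$ over $\hat{\mathcal S}\cap\mathcal D$, taken to be zero if that set is empty.

Now remove the conditioning. We have $\mathrm{TPP}\le\bar r+|\mathcal D|^{-1}\sum_{j\in\mathcal D}(1-r_j)$, so (1) and Lemma 1 give the power bound.

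The $r_j$ are independent. Pairing $(x,x')$ with $(x',x)$ shows that $\mathbb E\gamma(r_j)=\mathbb E\Delta_j\le H/T$. The function $\gamma$ is convex and decreasing on $(0,1]$. Let $\phi$ be the positive part of its tangent at $p$. Then $\phi$ is convex and nonincreasing, $\phi\le\gamma$, and $0\le\phi\le1+\log(1/p)$.

If $\mathrm{TPP}\ge\beta$ and $\bar r\le p$, Jensen's inequality gives $\sum_{j\in\mathcal D}\phi(r_j)\ge\beta\gamma(p)|\mathcal D|$. This exceeds the mean of the sum by at least $\epsilon|\mathcal D|$, so Hoeffding's inequality yields the exponential term. Markov's inequality gives $\mathbb P(\bar r>p)\le q/p$. ∎

### A.4 The Proof of Theorem 2

Put $\zeta=Hnm^{2/3}/T$ and $\eta=\zeta^{1/4}$. The first bound is trivial unless $\eta\le1/2$, so assume this. Let

$$\kappa=1-\eta,\qquad t=\kappa/\eta\ge1,\qquad\delta=m^{-2/3}/(2t).$$

Condition on $\theta$ and the laundered texts. Non-members keep their laws and receive label $0$. For a member with pair law $P$, call a pair *rough* if $|u_0|>\delta$. Define

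$$u=u_0\mathbf 1\{|u_0|\le\delta\},\qquad\bar u(x)=\sum_{x'}K(x,x')u(x,x').$$

We modify each member's block in two steps.

**Step 1: opposite tilts.** Draw $X$ from its true conditional law. Given $X=x$, choose

- label $0$ and $\sigma=1/(1+\bar u)$, with probability $\kappa(1+\bar u)$;
- label $1$ and $\sigma=-t/(1-t\bar u)$, with probability $\eta(1-t\bar u)$.

These probabilities sum to one. Also $\mathbb E[\sigma\mid x]=0$, $|\sigma|\le2t$, and label $1$ has probability at most $3\eta/2$.

Draw the $m$ knockoffs independently from $K(x,x')\{1+\sigma(u(x,x')-\bar u(x))\}$. This equals $K(1+u)/(1+\bar u)$ or $K(1-tu)/(1-t\bar u)$, so it is a probability law.

Let $v(x)\le\delta^2$ be the variance of $u(x,\cdot)$ under $K(x,\cdot)$. Let $\sigma'$ be a conditionally independent copy of $\sigma$. Squaring the likelihood ratio shows that the $\chi^2$-divergence of the unlabelled block from the true block is

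$$\mathbb E\big(1+\sigma\sigma'v(X)\big)^m-1.$$

Here $|m\sigma\sigma'v|\le m^{-1/3}\le1$. For $|ma|\le1$ we have $(1+a)^m\le1+ma+m^2a^2$, and the linear term has mean zero. Since $u^2$ is symmetric, (1) bounds the divergence by

$$16t^4m^2\delta^2\sum Pu^2\le2t^2m^{2/3}\Delta_j.$$

By $\mathrm{KL}\le\chi^2$ and Pinsker's inequality, Step 1 changes the joint law of all blocks by at most $t(m^{2/3}\sum_{j\in\mathcal D}\Delta_j)^{1/2}$ in total variation.

**Step 2: reverse transitions.** The pair measure carried by label $0$ is now $\kappa P(1+u)$. Off the rough pairs it equals $2\kappa PP^*/(P+P^*)$, which is symmetric. On rough pairs it equals $\kappa P$.

For each rough pair, add mass $\kappa(P^*-P)_+(x,x')$ at the block $(x,x',\dots,x')$ with label $0$, and then renormalize. On rough pairs, the measure carried by label $0$ becomes proportional to $\max(P,P^*)$. Label $0$ therefore has a balanced star law. The total variation change is at most the added mass, and by (1) this is at most

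$$\sum_{\rm rough}\bar P|u_0|\le\frac{\Delta_j}{2\delta}=tm^{2/3}\Delta_j.$$

**Conclusion.** Lemma 2 applies to the modified blocks. For them, the expected fraction of $\mathcal D$ that is selected is at most $q+3\eta/2$. Add the two total variation errors and average using Lemma 1. This gives

$$\mathrm{Power}\le q+\tfrac32\eta+t\sqrt\zeta+t\zeta\le q+\tfrac52\eta+\eta^3\le q+3\eta.$$

For the second bound, omit Step 1 and give every block label $0$. Perform Step 2 on all pairs with $\kappa=1$. By (1), the total variation cost is at most $\sum_{j\in\mathcal D}\sqrt{\Delta_j/2}$. Its mean is at most $n\sqrt{H/(2T)}$. ∎

### A.5 Removing the Trainer's Adaptivity

Let $(\pi^0,K^0)$ be a reversible chain on a finite set $V$. A *$J$-lift* identifies the texts $[J|V|]$ with $V\times[J]$ through a bijection. Its paraphraser moves the first coordinate, denoted $\mathsf v(x)$, by $K^0$ and redraws the second uniformly. It is reversible for $\pi^0\otimes\mathrm{Unif}[J]$.

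**Lemma 3.** *Let $\mathcal B\subset V^2$. Suppose the stationary chain satisfies $\mathbb P((V_0,V_r)\in\mathcal B)\le\alpha$ for all $r\le T$. For each laundering rule with budget $T$, some $J$-lift satisfies*

$$\mathbb P\big((\mathsf v(X),\mathsf v(Y))\in\mathcal B\big)\le\alpha+(T+1)^2/J.$$

*If $K^0$ and $\mathcal B$ are random and the hypothesis holds on average, the conclusion holds for some realization.*

*Proof.* Choose the bijection uniformly. The probability that two of the at most $T+1$ texts seen share a second coordinate is at most $(T+1)^2/J$. Until this happens, the run can be coupled with an ideal run in which every text receives a uniformly random unused name.

In the ideal run, the rule's choices are independent of the chain and the hidden vertices. Its output therefore lies at an independent depth $r\le T$ in the tree of calls. Given that depth, the hidden pair has the law of $(V_0,V_r)$. The bound holds on average, and hence for some realization. ∎

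In both lower bounds, all $n$ texts are members drawn from the same lift, and $\theta=(Y_1,\dots,Y_n)$. Distances between texts mean graph distances between their vertices.

### A.6 The Proof of Theorem 1(b)

We may take $T=\lfloor(1-\epsilon)H/(\beta\gamma(q))\rfloor$. Fix a small $\eta>0$ and a number $\beta'\in(\beta,k/(k+1))$ close to $\beta$. For $d\in\{k+1,k+2\}$, put

$$\ell_d=\left\lceil(1+\eta)\beta'\tfrac{d-2}{d-1}T\right\rceil,\qquad N_d=2T^3(d-1)^{\ell_d}.$$

Form a graph from $d$ independent uniform perfect matchings on $N_d$ vertices. The chain follows each matching with probability $\beta'/(d-1)$ and otherwise stays put. Take the disjoint union of the two graphs. Spread stationary mass $1-\eta$ uniformly over the first and $\eta$ uniformly over the second.

Call $(x,y)$ *good* if at least $d-1$ of the matchings move $x$ strictly farther from $y$. We claim that $(V_0,V_r)$ is good with probability $1-o(1)$ as $T\to\infty$, uniformly in $r\le T$.

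Write down the matchings that the walk uses, and repeatedly cancel adjacent equal letters. Away from zero, the length of the reduced word rises with probability $\beta'$ and falls with probability $\beta'/(d-1)$. Its expected time at zero is bounded. The length is thus $\beta'\frac{d-2}{d-1}r$, plus a nonnegative term of bounded mean, plus a martingale of variance at most $T$. So it is at most $\ell_d$ with probability $1-o(1)$.

Given such a word, expose the path it traces from $V_0$ to $V_r$, together with all edges at $V_0$. With probability $1-O(T^2/N_d)$, these form a tree on $O(T)$ vertices. Consider paths of unexposed edges, of length at most $\ell_d$, that join two vertices of this tree and otherwise avoid it. There are $O(T)$ starting vertices and $O((d-1)^{\ell_d})$ reduced words. For each choice, the last edge lands in the tree with probability $O(T/N_d)$. Such a path therefore exists with probability $O(1/T)$.

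If there is no such path, every geodesic of length at most $\ell_d$ between vertices of the tree stays in the tree. The pair is then good, which proves the claim.

Apply Lemma 3 with $J=T^3$. The wording entropy is at most

$$(1+\eta)\beta'T\left[(1-\eta)\gamma\!\left(\tfrac1k\right)+\eta\gamma\!\left(\tfrac1{k+1}\right)\right]+O(\log T).$$

This is at most $H$ when $\eta$ and $\beta'-\beta$ are small and $H$ is large.

Use the score $s_j(\theta,x)=-\operatorname{dist}(x,Y_j)$, defined arbitrarily outside the class of $Y_j$. The $W_j\in\{-1,0,1\}$ are i.i.d., and

$$\mathbb P(W_j=1)\ge\beta'-o(1),\qquad\mathbb P(W_j=-1)\le\beta'\left(\frac{1-\eta}k+\frac\eta{k+1}\right)+o(1).$$

The last constant is strictly below $q\beta'$. By Hoeffding's inequality, with probability tending to one, knockoff+ selects all $j$ with $W_j=1$, and there are at least $\beta n$ of them. ∎

### A.7 The Proof of Theorem 3

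We choose a large constant $A$, then a small $\eta$, and then a small $a\le1$. All three depend only on $q$ and $\epsilon$. Put

$$\lambda=\frac{q^2}{8A},\qquad h=\lfloor m/2\rfloor,\qquad M=\lfloor\min\{h^{2/3},an\}\rfloor.$$

For large $n$ we have $M\ge1$. Let $L\ge0$ be the largest integer with $M8^L\le an$. Then

$$M^3\le h^2,\qquad an/8<M8^L\le an.\tag{2}$$

**Step 1: the filter.** Let $N=2(L+1)M$. Define $w_0,\dots,w_{N-1}$ by repeating each entry of

$$1,\ 8^{-1},\ \dots,\ 8^{-L},\ 8^{-L},\ \dots,\ 8^{-1},\ 1$$

$M$ times. Their sum lies in $[2M,3M]$. Extend $w$ periodically to $\mathbb Z$, and set

$$\Gamma_z=2^{\lfloor z/N\rfloor}w_z,\qquad g_z=\frac1{\Gamma_z}\sum_{i\le z}(\Gamma_{i-1}+\Gamma_i).$$

Then $g_z$ is periodic, $0<g_z\le12M/w_z$, and

$$\Gamma_zg_z-\Gamma_{z-1}g_{z-1}=\Gamma_{z-1}+\Gamma_z.\tag{3}$$

Define an antisymmetric function by $g(z,z+1)=g_z=-g(z+1,z)$, with $g=0$ on all other pairs. It satisfies $|g(z,\cdot)|\le b(z):=96M/w_z$. Put

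$$\omega(z)=2^{-L}w_z^{-4/3},\qquad\nu(z)=\frac{b(z)^2}{h\,\omega(z)}.$$

Replace any non-integer score by $0$. Let $\hat D_j$ and $\hat D_j'$ be the averages of $g(Z_j,\tilde Z_j^{(i)})-1$ over two disjoint groups of $h$ draws. The filter selects all texts if

$$\sum_j\omega(Z_j)\le An,\qquad\sum_j\nu(Z_j)^2\le\eta^2n^2,\qquad\Xi:=\sum_j\frac{\hat D_j\hat D_j'}{\omega(Z_j)}\le\lambda n,\tag{4}$$

and otherwise selects none.

**Step 2: validity on every instance.** Let $D_j=\mathbb E[\hat D_j\mid\theta,X_j]$ and $R=\sum_jD_j^2/\omega(Z_j)$. Given $\theta$ and all the texts, the $2n$ averages are independent, with variances at most $b(Z_j)^2/h$. So $\Xi$ has conditional mean $R$. When the second condition in (4) holds, its conditional variance is at most

$$2R\max_j\nu(Z_j)+\sum_j\nu(Z_j)^2\le2R\eta n+\eta^2n^2.\tag{5}$$

If there are at most $qn$ non-members, the false discovery proportion never exceeds $q$. Suppose there are more. Given $\theta$, their $D_j$ are independent. They have mean $-1$, by reversibility and the antisymmetry of $g$, and $|D_j|\le192an$ by (2).

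The sum of their $|D_j|$ thus has mean $\mu>qn$ and variance at most $192an\mu$. By Chebyshev's inequality, it is at least $qn/2$ except with probability $768a/q$. In that case, Cauchy–Schwarz and the first condition in (4) give

$$R\ge\frac{(qn/2)^2}{An}=2\lambda n.$$

Applying Chebyshev's inequality with (5), we conclude that (4) holds with probability at most

$$768a/q+4\eta/\lambda+\eta^2/\lambda^2.$$

This is at most $q$ for small $\eta$ and $a$, so the filter is valid.

**Step 3: the paraphraser.** Put $k=\lfloor H/8\rfloor$. For every integer $r\ge3$ there is a 3-regular graph of girth at least $r$ with at most $2^{r+1}$ vertices (Erdős & Sachs, 1963). Take one with $r=4k+11$, and call its vertices *branch vertices*. Replace each edge by a path with conductances $w_0,\dots,w_{N-1}$, a sequence that reads the same in both directions.

Let $K^0$ be the random walk on this network. Its stationary law is proportional to total incident conductance, and it has at most $2^{4k+13}N$ states.

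A *crossing* is a passage from one branch vertex to the next distinct one. Crossing durations are i.i.d. Each is the hitting time $\tau$ of $N$ from $0$ for the walk on $\{0,\dots,N\}$ with conductances $w_i$. Its mean is

$$\bar\tau=\sum_{i=0}^{N-1}\frac{w_i+2\sum_{0\le l<i}w_l}{w_i}\ge2M^28^L\ge\frac{aMn}4,$$

where we kept only the second run of conductances $8^{-L}$. The mean hitting time from any other state is at most $\bar\tau$. Hence $\bar\tau\le s+\bar\tau\,\mathbb P(\tau>s)$, that is, $\mathbb P(\tau\le s)\le s/\bar\tau$.

For small $c$, the theorem's budget satisfies $T\le k\bar\tau/32$. If $k$ crossings finish by time $T$, at least half of them last at most $2T/k$. This has probability at most $2^k(1/16)^{k/2}=2^{-k}$. Consequently,

$$\mathbb P\big(\operatorname{dist}(V_0,V_r)>(k+1)N\big)\le2^{-k}\qquad(r\le T).$$

Apply Lemma 3 with $J=\lceil n^2(T+1)^2\rceil$. The event

$$E=\{\operatorname{dist}(X_j,Y_j)\le(k+1)N\text{ for all }j\}$$

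fails with probability at most $n2^{-k}+1/n$. Since $N\le2n$ and $T\le Hn^2$, the wording entropy is at most $(H\log2)/2+O(\log(nH))$. This is at most $H$ for large $C$.

**Step 4: the score.** For each vertex $y$, choose a branch vertex $o(y)$ at distance between $(k+2)N$ and $(k+3)N$ from it. The girth guarantees that one exists. Set

$$s_j(\theta,x)=\operatorname{dist}(x,o(Y_j)).$$

On $E$ we have $N\le Z_j\le(2k+4)N$. The ball of radius $(2k+5)N$ around $o(Y_j)$ is a tree. At each branch vertex in its interior, other than the root, one edge leads toward the root and two lead away.

From score $z$, a knockoff therefore moves to $z+1$ with probability $\Gamma_z/(\Gamma_{z-1}+\Gamma_z)$, and otherwise to $z-1$. By (3), every $D_j$ is zero on $E$.

**Step 5: power.** On $E$, the number $w_{Z_j}$ is the conductance of an edge at $X_j$. Each path has $2M$ edges of conductance $8^{-l}$, and their endpoints have total incident conductance at most $36M8^{-l}$. Each path contributes at least $4M$ to the normalizing constant of the stationary law. Hence $\mathbb P(E,\ w_{Z_j}=8^{-l})\le9\cdot8^{-l}$.

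Summing over $0\le l\le L$ and using (2) gives

$$\mathbb E[\omega(Z_j)\mathbf 1_E]\le18,\qquad\mathbb E[\nu(Z_j)^2\mathbf 1_E]\le18\cdot96^4\,\frac{M^48^L}{h^2}\le18\cdot96^4an.$$

Apply Markov's inequality to the first two conditions in (4). Apply Chebyshev's inequality to the third, using (5) with $R=0$. The filter fails to select all texts with probability at most

$$n2^{-k}+\frac1n+\frac{18}A+\frac{18\cdot96^4a}{\eta^2}+\frac{\eta^2}{\lambda^2}.$$

Choosing $A$, $\eta$, $a$ and $C$ in this order makes the sum at most $\epsilon$. ∎
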